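# Gerrymandering Bribery with Two Districts: A Dichotomy for Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gerrymandering Bribery, a briber pays voters to change districts so that her favorite alternative wins and every district stays connected in a given graph. Dey showed that the problem with two districts is polynomial-time solvable on trees and NP-complete on arbitrary graphs. We determine exactly which minor-closed graph classes can replace trees, for two districts and an unbounded number of alternatives. There are eight explicit families of obstructions. If a class contains one of these families, the problem is NP-complete, even with unit prices. Otherwise it is polynomial-time solvable with arbitrary prices. Some tractable classes have exponentially many connected partitions, so our algorithm covers the partitions by polynomially many matching problems. We also show that the boundary is different for three districts.

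## 1 Introduction

The outcome of a district-based election depends on where the voters vote as well as on how they vote. Gerrymandering exploits this dependence. In the graph model of Cohen-Zemach et al. [4], the voters are vertices and each district must induce a connected subgraph. Dey [7] added an existing partition, a price for each transfer of a voter, and a budget. He called the resulting problem Gerrymandering Bribery, and its unit-price case Minimum Gerrymandering.

| Polynomial time, arbitrary prices | NP-complete, unit prices |
|---|---|
| Minor-closed classes omitting a member of each of the eight families | All other minor-closed classes |
| No $K_{2,4}$ minor | No $K_{2,5}$ minor |
| No path on 7 vertices | No path on 8 vertices |
| Deleting $O(1)$ vertices leaves components of size at most 2 | Deleting 2 vertices leaves components of size at most 3 |

*Figure 1: Results for two districts. The last three rows are consequences of the first.*

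### 1.1 Motivation

Two results of [7] leave a wide gap. The unit-price problem is NP-complete with two districts on arbitrary graphs [7, Theorem 3]. The priced problem is polynomial-time solvable on trees with any constant number of districts [7, Theorem 6]. How far beyond trees does tractability reach?

The tree algorithm lists all connected partitions, so one might expect the answer to depend on how many there are. However, the unit-price problem with two districts is also easy on complete graphs [7, Theorem 7], where every partition is connected. Each voter supports only one alternative, and hardness arises when connectivity ties the choices for several voters together. We identify the structures that do this.

### 1.2 Contribution

Section 2.3 defines four families of *bundles*, three families of *necklaces*, and the family of *twisted ladders*.

**Main Theorem.** *Let $\mathcal C$ be a minor-closed class of graphs. Consider instances with two districts, any number of alternatives, and a graph from $\mathcal C$.*

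1. *If $\mathcal C$ contains every member of one of the eight families, then Minimum Gerrymandering is NP-complete.*
2. *Otherwise, Gerrymandering Bribery is polynomial-time solvable.*

The two parts are Theorems 1 and 3. Unless P = NP, they give the exact limit of the two-district tree result among minor-closed classes. They also show that, for two districts, prices never affect polynomial-time solvability on such a class.

Most of the work lies in proving that the list is complete. When the obstructions are excluded, we show that every connected bipartition, up to a permutation of twin vertices, extends one of polynomially many partial partitions. Each of these leaves only independent pieces of one or two vertices undecided. Both the pieces and the permutation can then be optimized by general matching.

Theorem 2 gives a class that is tractable for two districts and NP-complete for three.

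### 1.3 Related Work

Ito et al. [16] proved that gerrymandering with two districts is NP-complete on $K_{2,n}$ when vertices carry weights. Voters in Dey's model are unweighted, and $K_{2,n}$ lies on our tractable side. Bentert et al. [1], Gupta et al. [15], and Fraser et al. [13] studied paths and trees with the number of districts as part of the input or as a parameter. We know of no published classification of the two-district problem over minor-closed classes.

Ding characterized the minor-closed classes with polynomially many circuits [8], and described graphs without a large $K_{2,t}$ minor in terms of fans and strips [9]. Our Lemma 5 is in the spirit of the latter result, but allows arbitrarily large $K_{2,t}$ minors. Its proof uses the familiar method of making a long sequence of separators linked and homogeneous, as in Böhme et al. [3]. Matching has been applied to other bribery problems, for example in [12]. Our reductions follow Feder's idea [11] that a constraint violating the delta-matroid exchange axiom can copy information.

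## 2 Preliminaries and Problem Definitions

### 2.1 Voting Setting

There are $n$ voters, each voting for one alternative. An alternative wins a district if no alternative has more votes there, so a district may have several winners. An alternative is the *unique winner* if it wins more districts than every other alternative. These are the rules of [7].

Districts are nonempty. With two districts, $c$ is the unique winner exactly when it wins both districts and no other alternative wins both.

### 2.2 Problem Definition

**Problem Definition 1 (Gerrymandering Bribery).** The input consists of the votes, a graph $G$ on the voters, a partition into $k$ connected districts, prices $\pi(v,i)$ for placing voter $v$ in district $i$, a budget $\beta$, and an alternative $c$. Prices are nonnegative rationals or $\infty$, and staying in place is free. Decide whether some partition into $k$ connected districts has total price at most $\beta$ and makes $c$ the unique winner.

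**Problem Definition 2 (Minimum Gerrymandering).** This is the special case in which every transfer has price 1.

### 2.3 Graphs

A vertex set is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets *touch* if an edge joins them. We write $N(S)$ for the set of neighbors of $S$ outside $S$. A *bond* is an ordered partition $(R,B)$ of the vertices into two connected sets, called red and blue.

Vertices $u,v$ are *twins* if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. This is an equivalence relation, and every permutation within its classes is an automorphism.

**Definition 1 (The eight families).** Each family has one member for every $t\ge1$.

- A **bundle** of type $(i,j)\in\{(1,1),(2,2),(1,2),(1,3)\}$ has two vertices $a,b$ and $t$ disjoint paths $g_1g_2g_3$. On each path, $g_i$ is joined to $a$ and $g_j$ is joined to $b$.
- A **necklace** of type $(i,j)\in\{(1,1),(1,2),(2,2)\}$ has vertices $b,a_0,\dots,a_t$. For each $\ell\in\{1,\dots,t\}$, it has three further vertices $g_1,g_2,g_3$ and the edges
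$$g_1g_2,\quad bg_2,\quad a_{\ell-1}g_i,\quad a_\ell g_j,\quad bg_3,\quad a_{\ell-1}g_3,\quad a_\ell g_3.$$
- The **twisted ladder** has levels $\{x_\ell,y_\ell\}$ for $\ell\in\{1,\dots,t\}$, with all four edges between consecutive levels.

In each family, every member is a minor of the next.

## 3 Results: Algorithmic Hardness

Both of our reductions start from the following NP-complete problem [14].

**Problem Definition 3 (3-Dimensional Matching).** Given disjoint sets $E_1,E_2,E_3$ of equal size and $s$ triples in $E_1\times E_2\times E_3$, decide whether some of the triples cover every element exactly once.

Let $f_e$ be the number of triples containing $e$. We may assume that $f_e\ge1$.

**Theorem 1.** *If a minor-closed class contains every member of one of the eight families, then Minimum Gerrymandering with two districts is NP-complete on that class.*

*Proof.* A proposed partition can be checked in polynomial time. For hardness, we build a *core* graph $H$ with one gadget per triple and with red and blue *anchors*. Each gadget has a *pivot* vertex and a coloring called *on*. The opposite coloring is called *off*. We need two properties.

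- **(P1)** Setting each gadget on or off, independently, always extends to a bond in which the anchors have their colors.
- **(P2)** In any bond in which the anchors have their colors, a gadget whose pivot has its on color is on.

*Bundles.* Take the member with $s$ paths. The anchor $a$ is red and the anchor $b$ is blue. A path is on when it is entirely red. Its pivot is $g_j$. If the pivot is red, no blue vertex of the path could reach $b$, which gives (P2).

*Necklaces.* Take the member with $s$ gadgets. The anchors $a_0,a_s$ are red and the anchor $b$ is blue. A red path from $a_0$ to $a_s$ visits every $a_\ell$ and every gadget. A gadget is on when $g_1,g_2$ are blue and $g_3$ is red. Its pivot is $g_1$. If $g_1$ is blue, it must reach $b$ through $g_2$, and then $g_3$ must be red.

*Twisted ladders.* Take $2s+2$ levels. For $1\le\ell\le s$, delete the edges $x_{2\ell}y_{2\ell+1}$ and $y_{2\ell}x_{2\ell+1}$, and let these two levels form a gadget. The anchors $x_1,x_{2s+2}$ are red and the anchors $y_1,y_{2s+2}$ are blue. Both colors pass through each gadget, so one of its two edges is red and the other is blue. Call one of these two colorings on, and use $x_{2\ell}$ as the pivot.

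Property (P1) is immediate in all three cases.

The alternatives are $c$, a dummy, and the elements of $E_1\cup E_2\cup E_3$. In the gadget of $(e_1,e_2,e_3)$, the pivot votes for $e_1$. Two other vertices, in the same positions in every gadget, vote for $e_2$ and $e_3$. The remaining core vertices vote for the dummy.

Give each element $e$ a color and a cap $\kappa_e$:

- For $e\in E_1$, use the off color of its voters and $\kappa_e=f_e-1$.
- For $e\in E_2\cup E_3$, use the on color of its voters and $\kappa_e=1$.

Put $\beta=|V(H)|$ and $\Lambda=2\beta+4$. For each color, add $\Lambda$ voters for $c$, and add $\Lambda-\kappa_e$ voters for each element $e$ of that color. Attach these voters as *tails*. If the color has one anchor, its tail is a set of leaves at that anchor. If it has two anchors, attach a path to each. Distribute the voters so that every tail has at least $\beta+2$ of them.

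The resulting graph is a subgraph of a larger member of the same family, since the tails can be taken from additional gadgets or levels. Initially, all gadgets are off and every tail has the color of its anchor.

Consider a bond reached by at most $\beta$ moves. At least two voters in each tail keep their color. Connectivity then forces every anchor to keep its color, and hence forces every tail to keep its color entirely. Thus $c$ has $\Lambda$ votes in each district. The dummy has fewer, and so does an element in the district opposite to its color. It follows that $c$ is the unique winner exactly when, for every element $e$, at most $\kappa_e$ of its core voters have the color of $e$.

Suppose that a perfect matching exists. Turn its gadgets on and leave the others off. By (P1), this is a bond. It needs at most $\beta$ moves and respects every cap.

Conversely, suppose that the briber succeeds. For each $e\in E_1$, some pivot voting for $e$ has its on color. By (P2), its gadget is on. Choose one such gadget for each $e$. The caps on $E_2\cup E_3$ make the chosen triples disjoint, so they form a perfect matching. ∎

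Let $\mathcal D_p$ be the minor-closed class of graphs in which deleting at most $p$ vertices leaves components of size at most two. Corollary 1 below shows that $\mathcal D_p$ is tractable for two districts. A third district changes this.

**Theorem 2.** *Minimum Gerrymandering with three districts is NP-complete on $\mathcal D_3$.*

*Proof.* Membership in NP is as before. Take anchors $h_1,h_2,h_3$ voting for a dummy, with indices modulo 3. For each triple $(e_1,e_2,e_3)$, introduce a new alternative $g$ and three *tokens*. Token $i$ consists of a voter for $g$ adjacent to $h_{i-1}$ and $h_i$, together with a pendant voter for $e_i$. Initially $h_i$ is in district $i$, and token $i$ is in district $i-1$.

We impose the following caps on token voters:

- Each $g$ has cap 1 in district 1 and cap 1 in district 2.
- Each $e\in E_1$ has cap $f_e-1$ in district 3.
- For $i=2,3$, each $e\in E_i$ has cap 1 in district $i$.

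Let $\beta$ be the number of voters so far and put $\Lambda=\beta+2$. Attach $\Lambda$ leaves voting for $c$ to each anchor. For a cap $\kappa$ in district $i$, attach $\Lambda-\kappa$ leaves voting for the capped alternative to $h_i$. Finally, for each pair of anchors, introduce a *rival* alternative with $\Lambda$ leaves at each of the two. Leaves start in the district of their anchor.

As in Theorem 1, the anchors and their leaves cannot move. Thus token $i$ lies wholly in district $i-1$ or wholly in district $i$.

If all caps hold, $c$ wins three districts and every other alternative wins at most two. If a cap fails, $c$ wins at most two districts. When it wins exactly two, a rival also wins those two. When it wins fewer, some other alternative wins at least as many. Hence the briber succeeds exactly when all caps hold.

Given a perfect matching, move token $i$ of every chosen triple to district $i$. All caps hold.

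Conversely, suppose that all caps hold. Every $e\in E_1$ belongs to a triple whose first token is in district 1. The caps of $g$ force that triple's second token into district 2, and then its third token into district 3. The remaining caps make these triples disjoint. ∎

## 4 Results: Algorithms

We now prove that the eight families are the only obstructions.

**Theorem 3.** *If a minor-closed class omits a member of each of the eight families, then Gerrymandering Bribery with two districts is polynomial-time solvable on that class.*

Fix $t$ such that the class omits the $t$-th member of every family. We assume that $G$ is connected, since otherwise there are at most two bonds.

We use four standard results.

- Graphs excluding a fixed planar minor have bounded treewidth [17], and a decomposition of bounded width can be found in linear time [2]. Bundles are planar, so we fix a bound $w=w(t)$ on the bag sizes.
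- Every fixed monadic second-order (MSO) property can be tested in linear time on labeled graphs of bounded treewidth [5].
- A set family on $n$ points that shatters no set of size $d$ has $O(n^{d-1})$ members [18]. Here $U$ is *shattered* if every subset of $U$ is the intersection of $U$ with a member.
- An integer program with a linear objective, and with lower and upper bounds on its rows and variables, is polynomial-time solvable if its matrix is integral and the absolute values in each column sum to at most two [10].

We also use the following consequence of excluding the bundles.

**(★)** *$G$ does not contain two disjoint connected sets together with $9t$ further disjoint connected sets, each having at least three vertices and touching both of the first two.*

Otherwise, contract each of the first two sets to a vertex. Reduce each remaining set to a three-vertex path with one edge to each of these vertices. One of the nine attachment patterns occurs $t$ times. Up to reversing the paths and exchanging the two vertices, it is one of the four bundle types.

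### 4.1 Frames and the algorithm

A vertex is a *hub* if it belongs to a set $X$ with $|X|\le w$ such that at least $2w+4$ components of $G-X$ have neighborhood exactly $X$.

**Definition 2.** A *frame* is a pair $(R,B)$ of disjoint connected sets such that:

- $R\cup B$ contains every hub;
- every component of $G-R-B$ has at most two vertices and touches both $R$ and $B$.

These components are the *pieces* of the frame, and their vertices are *free*. A frame is *minimal* if there is no other frame $(R',B')$ with $R'\subseteq R$ and $B'\subseteq B$.

Fix a nice tree decomposition of $G$, and order the vertices by the preorder of their forget nodes. A frame is *sorted* if, in each twin class, the red vertices form an initial segment and the blue vertices form a final segment.

**Lemma 1.** *The number of sorted minimal frames is bounded by a polynomial in $n$ that depends only on $t$.*

We first derive the theorem from this lemma.

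*Proof of Theorem 3.* Adjacency and the vertex order are MSO-definable in the labeled decomposition tree. Hence so is the property of being a sorted minimal frame. We can therefore test whether a partial labeling by red, blue and free extends to such a frame. By backtracking and Lemma 1, we can list all sorted minimal frames in polynomial time.

Every bond is a frame, so it extends a minimal frame. Permuting twins preserves minimal frames and can sort any of them. Thus every bond, after a permutation of twins, extends a frame on our list.

Let $V_e$ be the set of voters for $e$, and put $n_e=|V_e|$. If $n_e\ge n_c$ for some $e\ne c$, we reject: whenever $c$ wins both districts, so does $e$. Otherwise, $c$ is the unique winner exactly when it wins both districts.

For each listed frame $(R,B)$ and each $r\in\{0,\dots,n_c\}$, we solve an integer program. It has variables $x_v,y_v\in\{0,1\}$, where 1 means red, and the following constraints.

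1. Set $y_v=1$ on $R$ and $y_v=0$ on $B$.
2. For each two-vertex piece $\{u,v\}$, require $y_u-y_v\le0$ if $u$ has no neighbor in $R$ or $v$ has no neighbor in $B$. Require $y_u-y_v\ge0$ in the symmetric situation. These are bounds on a single row.
3. For each twin class $T$, require $\sum_{v\in T}(x_v-y_v)=0$.
4. For each alternative $e$, including $c$, require
$$n_e-(n_c-r)\le\sum_{v\in V_e}x_v\le r.$$

The objective is the price of the coloring $x$, which is linear. Infinite prices become variable bounds.

Constraints 1 and 2 say that $y$ is a bond extending the frame. Constraint 3 says that $x$ is obtained from $y$ by permuting twins, so $x$ is also a bond. Constraint 4 says that $c$ has $r$ red voters and wins both districts. The least optimum over all these programs is therefore the least price of a successful bribery.

Each $y_v$ occurs in one twin row and at most one piece row. Each $x_v$ occurs in one twin row and one alternative row. All nonzero coefficients are $\pm1$, so [10] solves each program in polynomial time. ∎

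It remains to prove Lemma 1. We first study the parts of $G$ through which both colors must pass.

### 4.2 Cells

A *two-line cell* is a graph $J$ with terminals $a,a',b,b'$ that contains disjoint $a$–$a'$ and $b$–$b'$ paths. We allow $a=a'$ or $b=b'$. Each of the following configurations consists of pairwise disjoint connected sets.

- A **heavy piece** consists of $A\supseteq\{a,a'\}$, $D\supseteq\{b,b'\}$, and a set of at least three vertices touching both.
- A **cross** consists of four sets containing $a,b,a',b'$, respectively, such that each of the first two touches each of the last two.
- A **fork** consists of $A\ni a$, $A'\ni a'$, $D\supseteq\{b,b'\}$, and sets $M_1,M_2$ that each touch $A$, $A'$ and $D$. It is **large** if $|M_1|+|M_2|\ge3$.

The cell is *good* if it has no heavy piece, cross or large fork, also after exchanging $(a,a')$ with $(b,b')$.

The first lemma is essentially the known description of rooted $K_{2,2}$ minors by disjoint paths; see [6].

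**Lemma 2.** *A good cell with four distinct terminals has no disjoint $a$–$b'$ and $b$–$a'$ paths.*

*Proof.* Let $P,P'$ be disjoint $a$–$a'$ and $b$–$b'$ paths, and let $Q,Q'$ be disjoint $a$–$b'$ and $b$–$a'$ paths. We find a cross by induction on the number of vertices.

Let $y$ follow $a$ on $Q$. If $y\notin P'$, then $y$ is not a terminal, and contracting $ay$ preserves the existence of both pairs of paths. So we may assume that $y\in P'-b$. Symmetrically, the successor of $b$ on $Q'$ lies in $P-a$. Then $\{a\},\{b\},P-a,P'-b$ form a cross. ∎

**Lemma 3.** *In every fork of a good cell, $M_1$ and $M_2$ are single vertices, and these vertices are twins.*

*Proof.* Since the fork is not large, $M_1=\{v\}$ and $M_2=\{v'\}$. Shrink $A,A',D$ to be inclusion-minimal. Every neighbor of $v$ or $v'$ lies in the fork, since any other neighbor could be added to $M_1$ or $M_2$.

Fix $S\in\{A,A',D\}$ and a spanning tree of $J[S]$. We show that $v$ and $v'$ have the same neighbors in $S$. This is clear if $|S|=1$.

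Suppose that the tree has a nonterminal leaf $z$. By minimality, $z$ is the only neighbor in $S$ of one of the two vertices, say $v$. If $v'$ had a neighbor in $S-z$, moving $z$ to $M_1$ would give a large fork. So $z$ is the only neighbor of both.

In the remaining case, $S=D$ and the tree is a $b$–$b'$ path. Suppose that $v,v'$ have distinct neighbors $z,z'$ on it, respectively. By symmetry, assume that $z$ comes first. Split the path into $D_1\ni b,z$ and $D_2\ni z',b'$. Then
$$A\cup\{v'\},\quad D_1,\quad A'\cup\{v\},\quad D_2$$
form a cross. Hence $v,v'$ have the same single neighbor in $D$. ∎

An *$a$-side* is a set $R\supseteq\{a,a'\}$ such that $R$ and its complement are connected and the complement contains $b,b'$. Define *$b$-sides* symmetrically.

**Lemma 4.** *In a good cell, any two inclusion-minimal $a$-sides differ by a permutation of nonterminal twins. The same holds for $b$-sides.*

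*Proof.* Let $R\ne R'$ be minimal $a$-sides, with complements $B,B'$. We find twins $y'\in R\setminus R'$ and $y\in R'\setminus R$. Exchanging them turns $R'$ into a minimal $a$-side closer to $R$, so induction completes the proof.

First, every $v\in R$ with a neighbor in $B$ lies on every $a$–$a'$ path in $J[R]$. Otherwise, the component of $J[R]-v$ containing $a,a'$ would be a smaller $a$-side.

Let $K$ be the component of $J[R\cap R']$ containing $a$. Let $L$ be the component of $J[B\cap B']$ containing $b$. The complement of $K$ is connected: it consists of the connected set $B\cup B'$ and the other components of $J[R\cap R']$, each of which touches $R\setminus R'$. Thus $a'\notin K$, since otherwise minimality would give $R=K=R'$.

Take a shortest path from $K$ to $a'$ in $J[R]$ and remove its first vertex. The result is an induced path $P$ starting at some $y'\in R\setminus R'$. By the first observation,

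$$\text{every vertex of }R\setminus K\text{ with a neighbor in }B\text{ lies on }P.\tag{1}$$

Define $Q$ in the same way in $J[R']$, and let $y\in R'\setminus R$ be its first vertex.

The connected set $B'$ properly contains $L$, so $L$ has a neighbor in $B'\setminus L$. This neighbor lies in $R\setminus R'$, and hence on $P$ by (1). So $L$ touches $P$.

Let $M$ be the component of $J[B\setminus L]$ containing $y$. It touches both $K$ and $L$. If $b'\in M$, then $K,L,P,M$ form a cross. Therefore $B\setminus M$ is a connected set containing $b,b'$. Since $R,B\setminus M,M$ do not form a heavy piece, $|M|\le2$.

Put $Y=M\cap R'$. This set is connected and contains $y$. A vertex of $M$ adjacent to $L$ cannot lie in $B'$, so it lies in $Y$. Thus $Y$ touches both $K$ and $L$. By symmetry, there is a connected set $Y'\subseteq R\setminus R'$ of size at most two that contains $y'$ and touches both $K$ and $L$.

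Since $P$ is induced, $C=P-Y'$ is a subpath that contains $a'$ and touches $Y'$. Let $z$ follow the last vertex of $Y$ on $Q$. If $z\in B$, then $z\in M\cap R'=Y$, which is impossible. Hence $z\in(R\cap R')\setminus K$, and (1) gives $z\in C$. So $C$ also touches $Y$.

The sets $K,C,B\setminus M,Y',Y$ now form a fork. By Lemma 3, $y'$ and $y$ are twins. ∎

### 4.3 Strips

A *strip* of length $q$ in $G$ consists of a set $X$ of *apexes* and a sequence
$$S_0,I_1,S_1,\dots,I_q,S_q$$
of vertex sets, all pairwise disjoint and disjoint from $X$. We require two conditions.

- Every edge between different sets of the sequence joins consecutive sets.
- Among the sets of the sequence, only $S_0$ and $S_q$ may have neighbors lying neither in the sequence nor in $X$.

The sequence induces the *body* of the strip. The $i$-th *cell* is $J_i=G[S_{i-1}\cup I_i\cup S_i\cup X]$. We may *shorten* a strip to consecutive cells. We may also *merge* neighboring cells by treating $I_i\cup S_i\cup I_{i+1}$ as one set.

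If every $S_i$ has size $s$ and the body contains $s$ disjoint $S_0$–$S_q$ paths, we fix such paths and call them *rails*. Each rail meets each $S_i$ exactly once. A *line* is a rail or an apex. The strip is *thin* if it has at least one rail and at most two lines.

**Lemma 5.** *For every $q$ there is $d=d(q,t)$ such that every $U\subseteq V(G)$ with $|U|\ge d$ satisfies one of the following.*

*(a) For some nonempty $X$ with $|X|\le w$, there are $q$ components of $G-X$ that meet $U$ and have neighborhood $X$.*

*(b) There is a thin strip of length $q$ in which every $I_i$ meets $U$.*

*Proof.* Call a strip *rich* if every $I_i$ meets $U$. Each step below produces a strip of any prescribed length, provided that its input is sufficiently large.

*Step 1: a rich strip.* Take a rooted binary tree decomposition with bags of size at most $w$. For a node $\tau$, let $D(\tau)$ contain the vertices that occur only in its subtree. Then $|N(D(\tau))|\le w$.

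Descend from the root, always choosing the child with more vertices of $U$ in its set. In one step, a count of $x$ falls to no less than $(x-w)/2$. At a leaf the count is at most $w$. We thus obtain a long chain $D_0\subset D_1\subset\cdots$ whose successive differences meet $U$.

By the sunflower lemma, with repeated sets allowed, pass to a subsequence in which any two of the sets $N(D_i)$ have the same intersection $X$. Put
$$S_i=N(D_i)\setminus X,\qquad I_i=D_i\setminus(D_{i-1}\cup S_{i-1}).$$
Then $S_i\subseteq D_{i+1}\setminus D_i$, and every edge leaving $D_i$ ends in $S_i\cup X$. The strip conditions follow, except for possible edges between $S_{i-1}$ and $S_i$. Merging the cells in pairs removes this exception and gives a rich strip.

*Step 2: rails.* We use induction on $s=\max_i|S_i|$, the case $s=0$ being trivial. Divide the strip into blocks of the desired length, leaving one cell between consecutive blocks. If the body of some block has $s$ disjoint paths between its ends, we are done.

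Otherwise, Menger's theorem gives a set of fewer than $s$ vertices separating the ends of each block. Call the vertices still reachable from the start of the block its left part, and the other remaining vertices its right part. Use the separators as the sets $S_i$ of a new strip. Between two of them, place the right part of one block, the intervening set $I_j$, and the left part of the next block. This is a rich strip with smaller $s$.

*Step 3: at most two lines.* A rail *sees* another line in a cell if the cell contains a path between them with no inner vertex on a line. This holds in a merged cell exactly when it holds in one of the original cells.

Consider each rail and each other line in turn. If there is a long run of cells in which the rail does not see the line, shorten the strip to that run. Otherwise, merge cells so that it sees the line in every cell. Later operations preserve either outcome.

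No rail sees two lines. Otherwise, in every second cell, take the segment of the rail together with the interiors of the two connecting paths. These are disjoint connected sets of at least three vertices that touch both lines, contrary to (★).

Choose $u_i\in U\cap I_i$ for each $i$. A component of the body without a rail lies inside one $I_i$ and is a component of $G-X$. If at least $2^wq$ of the $u_i$ lie in such components, then $q$ of these components have the same neighborhood. This gives (a).

Otherwise, many of the $u_i$ lie in one component $K$ of the body that contains a rail. Rails in $K$ are connected by the symmetric relation of seeing, and every apex adjacent to $K$ is seen by a rail of $K$. So $K$ has either two rails and no adjacent apex, or one rail and at most one adjacent apex. Restrict the strip to $K$ and that apex, if present. Merging and shortening now give (b). ∎

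### 4.4 Counting frames

*Proof of Lemma 1.* Let $q$ be large in terms of $t$. We show that every sufficiently large set $U$ contains $q$ vertices on which the sorted minimal frames induce only $q^{O(1)}$ labelings by red, blue and free. The implied constants depend only on $t$.

For large $q$, this is fewer than $2^q$. Hence neither the red sets nor the blue sets of these frames shatter $U$. By [18], there are polynomially many sets of each color, and therefore polynomially many frames.

Apply Lemma 5 with length $18t(q+1)$.

**Case (a).** Keep $q$ of the components and choose a vertex of $U$ in each. All vertices of $X$ are hubs, so none is free in any frame.

If $X$ is entirely red, the blue set lies within one component of $G-X$. Every other component is entirely red, because a piece must touch the blue set. The case in which $X$ is blue is symmetric.

Suppose that $X$ has both colors. By (★), fewer than $9t$ of our components have three or more vertices. The others contain no hub, since their vertices have degree at most $w+1$.

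At most $w$ components of $G-X$ suffice to connect the red vertices of $X$ in red and the blue vertices of $X$ in blue. Any other of our components of size at most two can be made entirely free, and the result is still a frame. In a minimal frame, it is therefore already free.

In each situation, all but at most $9t+w$ of the chosen vertices have the same label. This allows only $q^{O(1)}$ labelings.

**Case (b).** If the strip has two lines, every $J_i$ is a two-line cell. Its terminals are the ends of the two lines within $J_i$. Fewer than $18t$ cells fail to be good, as we see by joining configurations in different cells along the lines.

- Heavy pieces in $9t$ cells contradict (★).
- Crosses in $t$ cells give the excluded twisted ladder.
- Large forks in $4t$ cells, with $D$ on the same line, give an excluded necklace. In each fork, contract one middle set to an edge and the other to a vertex, and keep one edge from each to $A$, $A'$ and $D$. Name the ends of the contracted edge so that $g_2$ is joined to $D$. There are four patterns, so one occurs $t$ times. Patterns $(1,2)$ and $(2,1)$ are mirror images.

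We can therefore shorten the strip to $q$ cells, all good if there are two lines. Choose $u_i\in U\cap I_i$.

Fix a sorted minimal frame $(R,B)$. A color *passes through* $J_i$ if it contains a path in $J_i$ from $S_{i-1}\cup X$ to $S_i\cup X$. It is *absent* if it has no vertex in $J_i$.

A color containing the apex passes through every cell. Any other color has at most four components in the body: if there are several, each meets $S_0\cup S_q$. Each component meets an interval of cells and passes through all of them except possibly the first and last.

Thus there are at most 16 exceptional cells that divide the others into runs with the following property. On each run, each color either passes through every cell or is absent from every cell. We examine the two kinds of run.

*One color, say blue, is absent.* If $u_i$ is free, its piece has a second vertex with a blue neighbor. This vertex lies in $S_{i-1}\cup S_i\cup X$. It can be the apex for at most one $i$. Otherwise, $i$ is the first or last index of the run. So all but at most three of the $u_i$ in the run are red.

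*Both colors pass through.* There are then two lines, and all terminals are colored. By Lemma 2, the terminals of one line are red throughout the run and those of the other line are blue. The same is immediate when one line is an apex.

Consider a cell $J=J_i$ of the run, and name its red terminals $a,a'$. Put $R_J=R\cap V(J)$ and $B_J=B\cap V(J)$. Both sets are connected, since each colored vertex reaches a terminal of its color within $J$ and both colors pass through. Every piece in $J$ touches both sets. Hence $R_J$ is an $a$-side and $B_J$ is a $b$-side.

We claim that $R_J$ is a minimal $a$-side. Suppose that $R_1\subsetneq R_J$ is an $a$-side, and replace $R_J$ by $R_1$ in $R$. The red set stays connected, because $R_1$ is connected and contains both red terminals. Each component of $J-R_1-B_J$ touches both $R_1$ and $B_J$, because the complements of these sets in $J$ are connected. Since $J$ has no heavy piece, each such component has at most two vertices.

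None of these components contains a hub. Suppose that one contains a hub $x$, witnessed by a set $X'$. Choose an $a$–$a'$ path in $R_1$ and a $b$–$b'$ path in $B_J$. Each path meets at most $w+1$ components of $G-X'$. Hence $x$ has two neighbors outside both paths, and they lie in $J$ because $x\in I_i$. After deleting the paths from $J$, the component of $x$ has at least three vertices and touches both paths. This is a heavy piece, a contradiction.

The replacement therefore gives a smaller frame, contrary to minimality. This proves the claim. Symmetrically, $B_J$ is a minimal $b$-side.

Nonterminal twins of $J$ are twins of $G$. By Lemma 4, the number of red vertices of $I_i$ in each twin class depends only on the cell and on which line is red. The same holds for blue vertices. Since the frame is sorted, these numbers determine every label in the cell. Thus the whole run has at most two possible labelings.

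The labeling of $u_1,\dots,u_q$ is therefore specified by a bounded number of indices and a bounded number of further choices. There are $q^{O(1)}$ possibilities, as required. ∎

Theorems 1 and 3 together prove the Main Theorem. They also give the concrete boundaries in Figure 1.

**Corollary 1.** *With two districts, Gerrymandering Bribery is polynomial-time solvable on the first class in each pair below, and Minimum Gerrymandering is NP-complete on the second.*

1. *Graphs with no $K_{2,4}$ minor, which include all outerplanar graphs; graphs with no $K_{2,5}$ minor.*
2. *Graphs with no path on seven vertices; graphs with no path on eight vertices.*
3. *$\mathcal D_p$ for any fixed $p$; graphs in which deleting two vertices leaves components of size at most three.*

*Proof.* Sufficiently large members of every family contain a $K_{2,4}$ minor, a path on seven vertices, and $p+1$ disjoint connected triples. Theorem 3 gives the algorithms.

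Twisted ladders are subgraphs of Ding's type-I graphs, which have no $K_{2,5}$ minor [9]. Bundles of type $(2,2)$ have no path on eight vertices. Deleting $a,b$ from a bundle leaves components of size three. Theorem 1 gives the hardness results. ∎

## 5 Conclusion

For two districts and an unbounded number of alternatives, eight families of graphs account for all hardness of Gerrymandering Bribery on minor-closed classes. Once they are excluded, the choices that connectivity leaves open can be handled by matching, even when there are exponentially many partitions.

The exponent of our algorithm depends on the class and comes from Ramsey-type arguments, so it is very large. The classification for three or more districts remains open, and Theorem 2 shows that it needs further obstructions unless P = NP.
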